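# THE SHAPE OF THE SET OF STRICT EFFICIENT SOLUTIONS IN CONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which sets are the sets of $(\preceq_l,\phi)$-strict efficient solutions of convex set optimization problems. Let $\phi(t)=O(t)$ as $t\downarrow0$. We prove that a connected open subset of the plane is such a set if and only if its complement is a union of half-lines, and that maps with closed convex values in $\mathbb R^2$ suffice to realize it. This criterion fails in dimension three and higher. In every dimension, we characterize the traces on a compact convex set of the sets of first-order strict solutions of differentiable problems satisfying a rank condition. Finally, for every admissible $\phi$, every $n\ge2$ and every $\varepsilon>0$, we construct a smooth convex problem on the unit cube of $\mathbb R^n$ whose strict solutions that are not $\phi$-strict have measure greater than $1-\varepsilon$.

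**Key words:** Set optimization, strict efficient solution, sharp minimizer, convex set-valued map, linearly accessible domain, Nikodym set

**Mathematics Subject Classification (2020):** 49J53, 90C29, 52A10, 28A75

## 1. Introduction

We consider the set-valued optimization problem (SOP)
$$\mathrm{Min}_{x\in\Omega}F(x),$$
where $\Omega\subseteq\mathbb R^n$ and the values of $F$ lie in a normed space ordered by a cone $K$. Following Kuroiwa's set approach [11], we compare these values by the l-type less order relation $\preceq_l$.

Two notions of strictness are available for this problem. A point $\bar x$ is a strict efficient solution if $F(x)\preceq_lF(\bar x)$ holds for no other $x$ [8]. It is $(\preceq_l,\phi)$-strict if the relation fails by a margin of order $\phi(\|x-\bar x\|)$. The second notion was introduced by Ha [9]. It extends the isolated minima of Auslender [2] and Studniarski [18], and it is related to the strict minimizers of [6, 10, 13]. It is stronger than the first notion [9, Lemma 4.1 and Example 4.1], and [9] ends by calling for further study of its optimality conditions.

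The conditions in these papers, and those in [7] for convex multiobjective problems, test one point at a time. A convex scalar problem has at most one strict minimizer, but a convex (SOP) may have an open set of them. This raises two global questions. Which sets are sets of $(\preceq_l,\phi)$-strict solutions? Do the two notions of strictness differ only on a negligible set? The classical results on the structure of efficient sets in vector optimization give necessary conditions, such as connectedness and contractibility [12, 15]. We are not aware of an earlier exact description in the set approach.

In this paper we prove the following results for convex problems, in the sense of Definition 2.1.

- Let $\phi(t)=O(t)$. A connected open set $U\subseteq\mathbb R^2$ is the set of $(\preceq_l,\phi)$-strict solutions of some convex problem if and only if $\mathbb R^2\setminus U$ is a union of half-lines (Theorem 5.1). The realizing problem has feasible set $\operatorname{conv}U$ and closed convex, unbounded values in $\mathbb R^2$. In $\mathbb R^n$, $n\ge3$, the condition remains necessary but is not sufficient.
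- For differentiable problems satisfying a rank condition on a compact convex set $X\subset\mathbb R^n$, the sets of first-order strict solutions in $X$ are characterized by a geometric condition on a field of half-lines (Theorem 4.1).
- The second question has a negative answer for every $n\ge2$ and every $\phi$, even for smooth maps with compact values in $\mathbb R^2$. Strict solutions that are not $\phi$-strict can fill all of the feasible set except an arbitrarily small proportion (Theorem 6.1). This cannot happen with finitely many convex criteria when $\phi(t)=O(t)$ (Proposition 6.1).

Plane domains whose complements are unions of half-lines are the linearly accessible domains of geometric function theory [3, 17]; here the half-lines may cross. Our construction of convex functions with prescribed directions of increase is in the spirit of Afriat's construction of concave utilities [1]. The example of Section 6 adapts the method of thin triangles behind the sets of Besicovitch and Nikodym [5, 14]. The additional difficulty there is that the half-lines must avoid a connected open set which wraps around their origins at arbitrarily small scales.

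Section 2 fixes the setting, and Section 3 gives the necessary condition. Section 4 treats arbitrary dimension and Section 5 the plane. Section 6 compares the two notions of strictness, and Section 7 concludes.

## 2. Preliminaries

**2.1. Notations.** Let $Y$ be a normed space with closed unit ball $\mathbb B$. Let $K\subset Y$ be a pointed closed convex cone, with nonnegative dual cone $K^*$. For nonempty $A,B\subseteq Y$, the relation $A\preceq_lB$ means $B\subseteq A+K$.

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$ and $|A|$ for Lebesgue measure. A *half-line* is a set $z+\mathbb R_+v$ with $v\in\mathbb S$; it includes its origin $z$. A *domain* is a nonempty connected open set, and a *continuum* is a nonempty connected compact set. The tangent cone to a convex set $C$ at $z\in C$ is $T_C(z):=\operatorname{cl}\,\mathbb R_+(C-z)$.

**Definition 2.1.** We call (SOP) *convex* if the following hold.

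(i) $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex.

(ii) $F$ is $K$-convex: $tF(x)+(1-t)F(x')\subseteq F(tx+(1-t)x')+K$ for $x,x'\in\Omega$ and $t\in[0,1]$.

(iii) Each $F(x)$ is nonempty and contained in the sum of $K$ and a bounded set, and $F(x)+K$ is closed.

Condition (iii) holds for nonempty compact values. We put
$$\sigma(x,\lambda):=\inf_{y\in F(x)}\langle\lambda,y\rangle .$$
For $\lambda\in K^*$, the function $\sigma(\cdot,\lambda)$ is finite and convex, hence continuous.

We call $F$ *smooth* if $Y=\mathbb R^2$, $K=\mathbb R^2_+$, the graph of $F$ is convex, its values are compact, and $\sigma$ is of class $C^\infty$ on $\Omega\times(\mathbb R^2\setminus\{0\})$.

**2.2. Strict efficient solutions.** Throughout, $\phi:\mathbb R_+\to\mathbb R_+$ is *admissible*: it is nondecreasing and vanishes only at $0$. The condition $\phi(t)=O(t)$ refers to $t\downarrow0$.

**Definition 2.2** ([8], [9, Definitions 4.3 and 4.5]). A point $\bar x\in\Omega$ is *strict* if $F(x)\not\preceq_lF(\bar x)$ for all $x\ne\bar x$ near $\bar x$. It is *$(\preceq_l,\phi)$-strict*, or *$\phi$-strict*, if for some $\alpha>0$ and all such $x$,
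$$F(x)+\alpha\phi(\|x-\bar x\|)\mathbb B\not\preceq_lF(\bar x).$$
It is *sharp* if it is $\phi$-strict for $\phi(t)=t$. The sets of these points are denoted by $\mathrm{St}(F)$, $\mathrm{St}_\phi(F)$ and $\mathrm{Sh}(F)$.

We use the excess
$$e(x,\bar x):=\sup_{y\in F(\bar x)}\operatorname{dist}(y,F(x)+K).$$

**Lemma 2.1.** *Let (SOP) be convex. Then*
$$e(x,\bar x)=\sup\{\sigma(x,\lambda)-\sigma(\bar x,\lambda):\lambda\in K^*,\ \|\lambda\|\le1\},\tag{1}$$
*and the following assertions hold.*

(a) *$F(x)\preceq_lF(\bar x)$ if and only if $e(x,\bar x)=0$.*

(b) *$\bar x\in\mathrm{St}(F)$ if and only if $e(x,\bar x)>0$ for all $x\in\Omega\setminus\{\bar x\}$.*

(c) *$\bar x\in\mathrm{St}_\phi(F)$ if and only if $\liminf_{x\to\bar x,\,x\ne\bar x}e(x,\bar x)/\phi(\|x-\bar x\|)>0$.*

*Proof.* The set $F(x)+K$ is closed and convex. This gives (a), and the dual formula for the distance to a convex set gives (1). By (1), the function $e(\cdot,\bar x)$ is finite, convex and nonnegative. It vanishes at $\bar x$, so (b) follows. Finally, the inclusion $F(\bar x)\subseteq F(x)+r\mathbb B+K$ holds if $e(x,\bar x)<r$ and fails if $e(x,\bar x)>r$. This gives (c). □

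In particular $\mathrm{St}_\phi(F)\subseteq\mathrm{St}(F)$, and $\mathrm{Sh}(F)\subseteq\mathrm{St}_\phi(F)$ when $\phi(t)=O(t)$.

## 3. A necessary condition

Half-lines enter the problem through the following elementary result.

**Theorem 3.1.** *Let (SOP) be convex and $U:=\operatorname{int}\mathrm{St}(F)$.*

(a) *Every point of $U$ is sharp.*

(b) *For every $z\in\Omega\setminus U$ there is $v\in\mathbb S$ such that*
$$F(z)\preceq_lF(z+tv)\quad\text{whenever }t>0\text{ and }z+tv\in\Omega.\tag{2}$$

(c) *The set $\mathbb R^n\setminus U$ is a union of half-lines.*

(d) *If $\phi(t)=O(t)$ and $\mathrm{St}_\phi(F)$ is open, then $\mathrm{St}_\phi(F)=U$.*

*Proof.* Suppose first that $z\in\Omega$ is not sharp, and put $g:=e(\cdot,z)$. The directional derivative $g'(z;\cdot)$ is continuous and nonnegative, and $g(z+d)\ge g'(z;d)$. Hence $g'(z;-v)=0$ for some $v\in\mathbb S$. For $\lambda\in K^*$ with $\|\lambda\|\le1$ and small $s>0$, convexity gives
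$$\sigma(z+tv,\lambda)-\sigma(z,\lambda)\ge-\frac ts\big(\sigma(z-sv,\lambda)-\sigma(z,\lambda)\big)\ge-\frac ts\,g(z-sv).$$
Letting $s\downarrow0$, we obtain (2). The points $z+tv$, $t>0$, are then not strict, so $z\notin U$. This proves (a).

Any $z\in\Omega\setminus U$ is the limit of a sequence of points $z_k$ that are not strict, hence not sharp. We may assume that their directions $v_k$ converge. Since each $\sigma(\cdot,\lambda)$ is continuous, (2) passes to the limit. This proves (b).

The half-line in (b) misses $U$, and each point outside the convex set $\Omega$ is the origin of a half-line missing $\Omega$. This proves (c). Under the assumptions of (d), we have $\mathrm{St}_\phi(F)\subseteq U\subseteq\mathrm{Sh}(F)\subseteq\mathrm{St}_\phi(F)$. □

## 4. A characterization in arbitrary dimension

To reverse Theorem 3.1, we prescribe the half-lines and look for convex functions that increase along them.

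**Definition 4.1.** Let $X\subseteq\mathbb R^n$ be convex.

(i) A *field* on $X$ is a relatively closed set $R\subseteq X\times\mathbb S$. We put $R(z):=\{v:(z,v)\in R\}$. The *base* of $R$ is $\{z:R(z)\ne\emptyset\}$.

(ii) A differentiable function $f$ *increases along* $R$ if $\langle\nabla f(z),v\rangle>0$ for all $(z,v)\in R$.

(iii) Let $D\subseteq X$ be nonempty, compact and convex. A *trap* for $D$ is a compact convex set $C$ with $D\subsetneq C\subseteq X$ such that
$$\operatorname{conv}R(z)\cap T_C(z)\ne\emptyset\quad\text{for every extreme point }z\text{ of }C\text{ outside }D.$$

Thus the field points into a trap at each of its extreme points outside $D$.

**Lemma 4.1.** *Let $R$ be a field on a compact convex set $X$, and suppose that $D$ has no trap. Then there is a nonnegative convex function $f\in C^\infty(\mathbb R^n)$ such that $\{z\in X:f(z)=0\}=D$ and*
$$\langle\nabla f(z),v\rangle>0\quad\text{whenever }(z,v)\in R\text{ and }f(z)>0.\tag{3}$$

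*Proof.* Let $\mathcal G$ be the class of nonnegative convex $C^\infty$ functions on $\mathbb R^n$ that vanish on $D$ and satisfy (3). It contains $0$. The gradient of a member vanishes at its zeros, so $\mathcal G$ is closed under countable sums with sufficiently small positive weights. By the Lindelöf property, some $f\in\mathcal G$ has the smallest zero set. The set $C:=\{z\in X:f(z)=0\}$ is compact and convex. Suppose that $C\ne D$.

Since $C$ is not a trap, it has an extreme point $z_0\notin D$ with $\operatorname{conv}R(z_0)\cap T_C(z_0)=\emptyset$. By separation, there is $u\in\mathbb R^n$ such that
$$\langle u,z-z_0\rangle\le0\ \ (z\in C),\qquad\langle u,v\rangle>0\ \ (v\in R(z_0)).$$
If $R(z_0)=\emptyset$, we take $u=0$. Since $R$ is compact, there are $c>0$ and an open neighborhood $V$ of $z_0$, disjoint from $D$, such that $\langle u,v\rangle\ge c$ whenever $(z,v)\in R$ and $z\in V$.

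The extreme point $z_0$ does not belong to the compact set $\operatorname{conv}(C\setminus V)$. Hence there is $u'$ with $\|u'\|<c$ and $\langle u',z-z_0\rangle<0$ on $C\setminus V$. For small $\theta>0$, the affine function
$$\ell(z):=\langle u+u',z-z_0\rangle+\theta$$
is positive at $z_0$ and negative on $C\setminus V$, in particular on $D$. Moreover, $\langle\nabla\ell,v\rangle>0$ whenever $(z,v)\in R$, $z\in C$ and $\ell(z)\ge0$. Therefore $f(z)>0$ on the compact set
$$\Sigma:=\{(z,v)\in R:\ell(z)\ge0,\ \langle\nabla\ell,v\rangle\le0\}.$$
By (3), $\langle\nabla f(z),v\rangle$ has a positive lower bound on $\Sigma$.

Let $\chi$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $]-\infty,0]$ and is positive elsewhere. For small $\eta>0$, the function $f+\eta\,\chi\circ\ell$ satisfies (3). On $\Sigma$ this follows from the lower bound. Off $\Sigma$, the added term either vanishes together with its gradient or has a positive derivative in the direction $v$. So this function belongs to $\mathcal G$ and is positive at $z_0$, a contradiction. □

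Next we encode countably many convex criteria in one map with values in $\mathbb R^2$.

**Proposition 4.1.** *Let $R$ be a field on an open convex set $\Omega$, and let $\phi$ be admissible. Let $f_1,f_2,\dots$ be convex $C^\infty$ functions on $\Omega$ that are bounded below and increase along $R$. Then there is a convex (SOP) on $\Omega$, with $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and closed convex values, such that:*

(a) *$F(x')\preceq_lF(x)$ implies $f_j(x')\le f_j(x)$ for all $j$;*

(b) *no point of the base of $R$ is $\phi$-strict.*

*Suppose in addition that $\Omega$ is bounded and that each $f_j$ extends to a $C^\infty$ function on $\mathbb R^n$. Then $F$ can be chosen smooth, with each $\nabla f_j$ a positive multiple of $\nabla_x\sigma(\cdot,\lambda_j)$ for some unit vector $\lambda_j\in K^*$.*

*Proof.* We may assume that $f_j\ge0$ and that each function occurs infinitely often in the sequence. Choose compact sets $X_j\subset\operatorname{int}X_{j+1}$ with union $\Omega$. By compactness, there is $t_j>0$ such that $z-tv\in\Omega$ and
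$$f_j(z-tv)\le f_j(z)\qquad\text{for }(z,v)\in R,\ z\in X_j,\ 0<t\le t_j.$$
Choose $a_j>0$ with $a_jf_j\le\min\{1,\phi(t_j)/j\}$ on $X_j$. Then $M(x):=\sup_ja_jf_j(x)$ is finite for every $x\in\Omega$. We construct $F$ satisfying (a) and
$$e(x',x)\le\sup_j a_j\big(f_j(x')-f_j(x)\big)_+.\tag{4}$$

*General case.* Let $\tau_j(s):=2^{j+1}-4^js$ be the tangent to $1/s$ at $s=2^{-j}$, and put
$$F(x):=\{(s,r)\in\mathbb R^2_+:r\ge\tau_j(s)+a_jf_j(x)\text{ for all }j\}.$$
The graph is convex, and the values are nonempty and closed, with $F(x)+K=F(x)$. A vertical translation gives (4).

For $i\ne j$ we have $2^j-\tau_i(2^{-j})=2^j(1-2^{i-j})^2\ge2^{j-2}$. Hence $(2^{-j},2^j+a_jf_j(x))\in F(x)$ whenever $2^{j-2}\ge M(x)$. If $F(x')\preceq_lF(x)$, this point lies in $F(x')$, so $f_j(x')\le f_j(x)$ for all large $j$. Since the functions are repeated, (a) follows.

*Smooth case.* Choose $C^\infty$ functions $\beta_j$ from the unit circle onto $[0,1]$, with disjoint supports in the open positive quadrant. Extend them to $\mathbb R^2$ by positive homogeneity, and put
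$$s(x,\lambda):=-\|\lambda\|+\sum_ja_j\beta_j(\lambda)f_j(x).$$
Decrease the $a_j$ so that the series converges with all derivatives for $\lambda\neq0$, and so that $h(\vartheta):=-s(x,(\cos\vartheta,\sin\vartheta))$ satisfies $h+h''>0$ for every $x\in\Omega$. Then $s$ is convex in $x$, and concave and positively homogeneous in $\lambda$. Hence
$$F(x):=\{y:\langle\lambda,y\rangle\ge s(x,\lambda)\text{ for all }\lambda\in\mathbb R^2\}$$
defines a smooth map with $\sigma=s$. By (1), equality holds in (4), which gives (a). For $\lambda_j$ take a unit vector with $\beta_j(\lambda_j)=1$.

*Proof of (b) in both cases.* Fix $(z,v)\in R$ and any $J$ with $z\in\operatorname{int}X_J$. For small $t>0$ we have $z-tv\in X_J$, and $f_j(z-tv)\le f_j(z)$ for all $j<J$. The last inequality also holds if $j\ge J$ and $t\le t_j$. If $j\ge J$ and $t>t_j$, then $a_jf_j(z-tv)\le\phi(t)/J$. By (4), $e(z-tv,z)\le\phi(t)/J$ for small $t$. Since $J$ is arbitrarily large, Lemma 2.1(c) applies. □

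Let $\Lambda:=\{\lambda\in K^*:\|\lambda\|=1\}$. We call a convex (SOP) *regular on* $X\subseteq\Omega$ if:

- $Y$ is finite-dimensional;
- $\nabla_x\sigma$ exists and is continuous on $\Omega\times\Lambda$;
- for each $z\in X$, the vectors $\nabla_x\sigma(z,\lambda)$, $\lambda\in\Lambda$, span $\mathbb R^n$.

**Theorem 4.1.** *Let $X\subset\mathbb R^n$ be compact and convex, and let $\emptyset\ne U\subseteq X$. The following assertions are equivalent.*

(a) *$U=\mathrm{Sh}(F)\cap X$ for some convex (SOP) that is regular on $X$.*

(b) *There is a field on $X$ with base $X\setminus U$ for which no singleton $\{x\}\subseteq U$ has a trap.*

*If they hold and $\phi(t)=O(t)$, then $F$ in* (a) *can be chosen smooth and such that also $U=\mathrm{St}_\phi(F)\cap X$.*

*Proof.* (a) ⟹ (b). Consider the field
$$R:=\{(z,v)\in X\times\mathbb S:\langle\nabla_x\sigma(z,\lambda),v\rangle\ge0\text{ for all }\lambda\in\Lambda\}.$$
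By Theorem 3.1, its base contains $X\setminus U$. Conversely, if $(z,v)\in R$, then (1) and the continuity of $\nabla_x\sigma$ give $e(z-tv,z)=o(t)$. So the base is exactly $X\setminus U$.

By compactness, there are finitely many $\lambda_i\in\Lambda$ whose gradients span $\mathbb R^n$ at each point of $X$. Then $g_0:=\sum_i\sigma(\cdot,\lambda_i)$ increases along $R$.

Fix $x\in U$. Since $R(x)=\emptyset$, the convex cone generated by the vectors $\nabla_x\sigma(x,\lambda)$ is $\mathbb R^n$. Adding to $g_0$ a finite nonnegative combination of the functions $\sigma(\cdot,\lambda)$, we obtain a convex function $g$ that increases along $R$ and has $\nabla g(x)=0$.

Let $C$ be compact and convex with $\{x\}\subsetneq C\subseteq X$. Since $x$ minimizes $g$, the maximum of $g$ over $C$ is attained at an extreme point $z\ne x$. The functional $\langle\nabla g(z),\cdot\rangle$ is nonpositive on $T_C(z)$ and positive on $\operatorname{conv}R(z)$. So $C$ is not a trap.

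(b) ⟹ (a), and the last assertion. For $x\in U$, Lemma 4.1 with $D=\{x\}$ gives a function $f_x$ with $\nabla f_x(x)=0$. It increases along $R$, since $x$ is not in the base. As $R$ is compact, the $2n$ functions $z\mapsto f_x(z)\pm\eta z_i$ also increase along $R$ for small $\eta>0$. Their gradients span $\mathbb R^n$ everywhere, and they span it positively on a neighborhood of $x$. Countably many of these neighborhoods cover $U$.

Apply the smooth case of Proposition 4.1 to the resulting countable family, on an open ball containing $X$. (If no $\phi$ is given, take $\phi(t)=t$.) The problem obtained is regular on $X$, and no point of $X\setminus U$ is $\phi$-strict. At a point of $U$, property (2) would give a direction in which all $f_j$ have nonnegative derivative. This contradicts positive spanning, so the points of $U$ are sharp by Theorem 3.1. □

## 5. Strict efficient solutions in the plane

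In the plane, connectedness rules out all traps. No differentiability or rank condition is needed in the resulting characterization.

**Theorem 5.1.** *Let $U\subseteq\mathbb R^2$ be a domain, and let $\phi$ be admissible with $\phi(t)=O(t)$. The following assertions are equivalent.*

(a) *$U=\mathrm{St}_\phi(F)$ for some convex (SOP).*

(b) *$\mathbb R^2\setminus U$ is a union of half-lines.*

(c) *$U=\mathrm{St}_\phi(F)=\mathrm{Sh}(F)$ for some convex (SOP) with $\Omega=\operatorname{conv}U$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and closed convex values.*

For any domain $U\subseteq\mathbb R^2$, the set $\operatorname{conv}U$ is open, and
$$R_U:=\{(z,v)\in\operatorname{conv}U\times\mathbb S:(z+\mathbb R_+v)\cap U=\emptyset\}$$
is a field on it.

**Lemma 5.1.** *Let $U\subseteq\mathbb R^2$ be a domain and $\gamma\subset U$ a continuum. Then $D:=\operatorname{conv}\gamma$ has no trap for the field $R_U$.*

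*Proof.* *Step 1: the fibers of $R_U$.* Let $v_1,v_2\in R_U(z)$ be distinct. The two half-lines from $z$ separate the plane and miss $U$. Since $U$ is connected and $z\in\operatorname{conv}U$, they are not opposite, and $U$ does not meet the convex angle between them. Thus $\mathbb R_+R_U(z)$ is a pointed convex cone. Consequently, each element of $\operatorname{conv}R_U(z)$ is a positive multiple of an element of $R_U(z)$.

*Step 2: reduction to finitely many half-lines.* Suppose that $C$ is a trap for $D$. Let $Z\ne\emptyset$ be the set of its extreme points outside $D$. By Step 1, each $z\in Z$ is the origin of a half-line that misses $U$ and has its direction in $T_C(z)$.

The other extreme points of $C$ lie in $\gamma\subset U$. The set of extreme points of a compact convex plane set is closed, and $Z$ is its part outside $U$. So $Z$ is compact. Also, $C$ is not a segment, since otherwise one of the half-lines would contain $\gamma$. Hence $\operatorname{int}C\ne\emptyset$.

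The compact set $C$ lies in the convex hull of finitely many points of $U$. Join them to a point of $\gamma$ by paths in $U$, and let $\gamma'$ be the union of $\gamma$ and these paths. Then $\gamma'$ is a continuum and $C\subseteq\operatorname{conv}\gamma'$.

A half-line that misses $\gamma'$ still misses it after a small change of origin and direction. We may therefore tilt the half-line at $z\in Z$ so that it passes through a point of $\operatorname{int}C$, and the same point serves all origins near $z$. By compactness, there is a finite set $Z_0\subset\operatorname{int}C$ such that each $z\in Z$ is the origin of a half-line $\rho_z$ that meets $Z_0$ and misses $\gamma'$.

Choose a nonempty finite set $N\subseteq Z$ such that $Z_0\subset\operatorname{int}P$, where $P:=\operatorname{conv}(N\cup\gamma)$. The points of $N$ are extreme points of $P$. Since $N\subseteq\operatorname{conv}\gamma'$, the set $\gamma'$ is not contained in $\operatorname{int}P$. If $\gamma\subset\operatorname{int}P$, add to $\gamma$ one of the paths up to its first point on $\partial P$. This does not change $P$. So we may assume that $\gamma\subseteq\gamma'\cap P$ and that $\gamma$ meets $\partial P$.

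*Step 3: two of the half-lines cut off $\gamma'$.* For $z\in N$, the line carrying $\rho_z$ meets $P$ in a chord that is contained in $\rho_z$ and crosses $\operatorname{int}P$. The connected set $\gamma$ lies strictly on one side of this line. Call $z$ *left* or *right* according as $\gamma$ lies to the left or to the right of the directed half-line $\rho_z$.

Take a component of $\partial P\setminus\gamma$ that meets $N$, oriented counterclockwise. It is a polygonal line with successive vertices
$$x^-,z_1,\dots,z_k,x^+,\qquad x^\pm\in\gamma,\quad z_i\in N.$$
The edge arriving at $z_1$ lies to the left of $\rho_{z_1}$, and the edge leaving $z_k$ lies to the right of $\rho_{z_k}$. Thus $z_1$ is left and $z_k$ is right. Hence, for some $i$, the point $z_i$ is left and $z_{i+1}$ is right.

Choose coordinates, preserving orientation, in which $[z_i,z_{i+1}]$ is horizontal and $P$ lies above it. Both $\rho_{z_i}$ and $\rho_{z_{i+1}}$ ascend, and the first starts to the left of the second. A point $x\in\gamma$ is to the left of the first and to the right of the second. So the half-lines cross strictly above the edge, and $x$ lies in the convex angle $W$ bounded by their parts beyond the crossing.

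The continuum $\gamma'$ contains $x$ and misses $\partial W$. Therefore $\operatorname{conv}\gamma'\subseteq W$. This is impossible, because $z_i\in\operatorname{conv}\gamma'$ lies below $W$. □

*Proof of Theorem 5.1.* The implication (c) ⟹ (a) is trivial, and (a) ⟹ (b) follows from Theorem 3.1.

Assume (b) and put $\Omega:=\operatorname{conv}U$. The base of $R_U$ is then $\Omega\setminus U$. Choose continua $\gamma_j\subset U$ whose convex hulls $D_j$ satisfy $D_j\subset\operatorname{int}D_{j+1}$ and $\bigcup_jD_j=\Omega$. Let $R_j$ be the restriction of $R_U$ to $D_j$. By Lemma 5.1, we may apply Lemma 4.1 with $X=D_{j+1}$ and $D=D_j$. Call the resulting function $\psi_j$.

Let $x\in U$ and $x'\in\Omega\setminus\{x\}$, and choose $j$ with $x,x'\in D_j$. Lemmas 5.1 and 4.1, with $X=D_j$ and $D=\{x\}$, give a function $\psi$ that increases along $R_j$ and satisfies $\psi(x')>\psi(x)$.

The set of pairs $(z,v)\in R_{j+1}$ with $\langle\nabla\psi(z),v\rangle\le0$ is compact, and on it $z\notin D_j$. Hence $\psi+M_j\psi_j$ increases along $R_{j+1}$ for large $M_j>0$. Repeating this step, we obtain
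$$f:=\psi+\sum_{i\ge j}M_i\psi_i .$$
The sum is locally finite on $\Omega$. So $f$ is a nonnegative convex $C^\infty$ function on $\Omega$ that increases along $R_U$. It agrees with $\psi$ on $D_j$, so $f(x')>f(x)$.

The last inequality is an open condition on $(x,x')$. By the Lindelöf property, countably many such functions serve all pairs $(x,x')$. Let $F$ be given by Proposition 4.1 for this family. Every point of $U$ is strict, and hence sharp by Theorem 3.1(a). No point of $\Omega\setminus U$ is $\phi$-strict. This proves (c). □

**Example 5.1.** (i) Every star-shaped plane domain satisfies (b), however irregular its boundary. An open annulus slit along a radius is simply connected but does not satisfy (b).

(ii) *Theorem 5.1 fails in $\mathbb R^n$ for $n\ge3$.* Let $x,z_1,\dots,z_n$ be the vertices of a simplex contained in an open ball $B$. Since $n\ge3$, we can choose pairwise disjoint half-lines $\rho_i$ with origins $z_i$, each passing through an interior point $w_i$ of the simplex. Then $U:=B\setminus\bigcup_i\rho_i$ is a domain containing $x$, and its complement is a union of half-lines.

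Suppose that $U=\mathrm{St}_\phi(F)$ for a convex (SOP), with $\phi(t)=O(t)$. The only half-line from $z_i$ that misses $U$ is $\rho_i$. So Theorem 3.1 gives $F(z_i)\preceq_lF(w_i)$. Fix $\lambda\in K^*$, and choose $k$ for which $m:=\sigma(z_k,\lambda)$ is largest. If $\theta>0$ is the barycentric coordinate of $w_k$ at $x$, then
$$m\le\sigma(w_k,\lambda)\le(1-\theta)m+\theta\,\sigma(x,\lambda).$$
Hence $\sigma(z_1,\lambda)\le m\le\sigma(x,\lambda)$ for every $\lambda\in K^*$. Thus $F(z_1)\preceq_lF(x)$, although $x$ is strict.

## 6. Strict solutions that are not $\phi$-strict

By Theorem 3.1, a strict solution that is not sharp lies on the boundary of $\mathrm{St}(F)$. Nevertheless, such solutions can fill most of the feasible set.

**Theorem 6.1.** *Let $n\ge2$ and $0<\varepsilon<1$, and let $\phi$ be any admissible function. There is a smooth map $F:\,]0,1[^n\rightrightarrows\mathbb R^2$ such that $\mathrm{St}(F)\setminus\mathrm{St}_\phi(F)$ contains a Borel set of measure greater than $1-\varepsilon$.*

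We begin with a construction in the plane. Let $Q:=\,]0,1[^2$, and call the second coordinate the *height*.

A *room* is an open convex polygon $P\subseteq Q$ whose top is a horizontal side, the *window*, together with a point $p$, the *focus*. We require that $p$ be strictly higher than the window, and that $[x,p]$ meet the relative interior of the window for every $x\in P$.

The *wall* of $P$ is $\partial P$ with the relative interior of the window removed. It is a continuum whose convex hull is $\operatorname{cl}P$. The *beams* of $P$ are the half-lines from the points of $P$ through $p$. We write $h(P)$ for the vertical extent of $P$.

A *configuration* $(\mathcal P,\Gamma)$ consists of a finite family $\mathcal P$ of pairwise disjoint rooms and a continuum $\Gamma$. The continuum must lie strictly below height $2$, contain all walls, and meet no beam. An ascending half-line can enter the closure of a room only through its wall. Hence the beams of one room miss the closures of all other rooms.

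**Lemma 6.1.** *Let $(\mathcal P,\Gamma)$ be a configuration and $0<\delta\le1/4$. There is a configuration $(\mathcal P',\Gamma')$ with $\Gamma\subset\operatorname{int}\Gamma'$ such that each room $P'\in\mathcal P'$ lies in a room of $\mathcal P$, has horizontal sections of length at most $\delta$, and, for each $P\in\mathcal P$,*
$$\sum_{P'\subseteq P}|P'|\ge(1-2\delta^2)|P|,\qquad\sum_{P'\subseteq P}|P'|\,h(P')\le\Big(1-\frac\delta3\Big)|P|\,h(P).\tag{5}$$

*Proof.* *Step 1: thin trapezoids.* Let $P\in\mathcal P$ have focus $p$ and window at height $b$. The lines through $p$ cut $P$ into segments that end in the window. Hence we can choose finitely many non-overlapping triangles with apex $p$ and closed horizontal bases contained in $P$, whose parts below height $b$ cover $P$ up to area less than $\delta^2|P|/2$. These parts are trapezoids.

Let $B_P$ be the union of the beams starting on the bases, cut off at height $2$. It is compact and misses $\Gamma$ and the closures of the other rooms. Choose $r>0$ so small that, for every $P$, the distance from $B_P$ to these sets exceeds $2r$. We also require that the closed $r$-neighborhood $\Gamma^+$ of $\Gamma$ lie strictly below height $2$.

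Subdivide the trapezoids by lines through $p$; this does not change $B_P$. We may thus assume that each trapezoid has a base $[z_0,z_1]$, at some height $a<b$, with
$$\|z_1-z_0\|<\min\{\delta,\ r(b-a)\}.\tag{6}$$
Finally, choose $b'<b$ such that $b'\ge b-\delta(b-a)$ for all trapezoids in $P$, and such that the part of $P$ above height $b'$ has area less than $\delta^2|P|/2$.

*Step 2: the new rooms.* In a trapezoid $S$, let $q$ be the midpoint of the top side, and let $\Delta$ be the triangle $z_0z_1q$. The top of $S$ is shorter than its base, so $|\Delta|\ge|S|/2$. We form three rooms.

- The *middle room* is the interior of the part of $\Delta$ below height $b-\delta(b-a)$. Its focus is $q$.
- The two *side rooms* are the interiors of the parts of the two components of $S\setminus\Delta$ below height $b'$. Their focus is $p$.

The side room at $z_i$ is a triangle bounded by the lines $z_ip$ and $z_iq$. The point $p$ lies on the same side of the line $z_iq$ as this room. So its beams leave through its window, as required.

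Let $\Gamma'$ be the union of $\Gamma^+$, the walls of all new rooms, and one further segment for each $S$. This segment continues $[p,z_0]$ from $z_0$ down to the wall of $P$. Then $\Gamma'$ is a continuum.

*Step 3: the new beams miss $\Gamma'$.* The walls and segments added in $\operatorname{cl}P$ lie at heights at most $b'$. They lie on the boundaries of the trapezoids, on the boundaries of the triangles $\Delta$, or on the downward continuations of lateral sides of trapezoids.

Up to height $b'$, a beam of a side room stays in that room or in the relative interior of its window. Up to the same height, a beam of a middle room stays in $\operatorname{int}\Delta$. So the new beams from $P$ miss the walls and segments added in $\operatorname{cl}P$.

Below height $2$, the beams of the side rooms lie in $B_P$. Consider a beam of a middle room. Below height $2$, its horizontal distance from the old beam that starts at the midpoint of $[z_0,z_1]$, and passes through $q$, is at most $\|z_1-z_0\|/(b-a)$. By (6), this is less than $r$. Thus the new beams from $P$ also miss $\Gamma^+$ and the closures of the other old rooms. The latter contain all remaining parts of $\Gamma'$.

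*Step 4: areas.* The area lost in $P$ consists of the uncovered part, the part above height $b'$, and the tips of the triangles $\Delta$. Each tip has area $\delta^2|\Delta|$. The total loss is at most $2\delta^2|P|$, which is the first inequality in (5).

The middle rooms have total area at least $\frac12(1-\delta^2)(1-\delta^2/2)|P|\ge|P|/3$, and vertical extent at most $(1-\delta)h(P)$. The side rooms have vertical extent at most $h(P)$. This gives the second inequality. □

*Proof of Theorem 6.1.* Start with the single room $Q$, with focus $(1/2,2)$, and let $\Gamma_0$ be its wall. Apply Lemma 6.1 successively with $\delta_k:=\varepsilon/(k+3)$, $k\ge1$, to obtain configurations $(\mathcal P_k,\Gamma_k)$. Note that $2\sum\delta_k^2<\varepsilon$ and $\sum\delta_k=\infty$.

Since $\Gamma_k\subset\operatorname{int}\Gamma_{k+1}$, the set $U:=\bigcup_k\Gamma_k$ is a domain. It contains all walls, so $X:=[0,1]^2\subset\operatorname{conv}U$.

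Let $A_0$ be the set of points $x$ that lie in a room $P_k(x)\in\mathcal P_k$ for every $k$. By (5),
$$|A_0|>1-\varepsilon,\qquad\int_{A_0}h(P_k(x))\,dx\le\prod_{i\le k}\Big(1-\frac{\delta_i}3\Big)\longrightarrow0 .$$
The integrands decrease with $k$. Hence the Borel set $A:=\{x\in A_0:h(P_k(x))\to0\}$ has measure $|A_0|$. The lengths of the horizontal sections also tend to zero, so
$$\bigcap_k\operatorname{cl}P_k(x)=\{x\}\qquad(x\in A).\tag{7}$$

For $x\in A$, the beam of $P_k(x)$ that starts at $x$ misses $\Gamma_k$. Along a subsequence, these beams converge to a half-line from $x$ that misses every $\operatorname{int}\Gamma_j$, and hence $U$. Thus $A$ lies in the base of the restriction $R$ of $R_U$ to $X$.

By Lemma 5.1, we may apply Lemma 4.1 on $X$ with $D=\{0\}$, because $0\in\Gamma_0$. We may also apply it with $D=\operatorname{cl}P$, for any room $P$ of any stage. Call the resulting functions $f_0$ and $f_P$. The countably many functions
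$$f_P+\frac1kf_0\qquad(k=1,2,\dots)$$
increase along $R$. Let $x\in A$ and $x'\in X\setminus\{x\}$. By (7), some $P$ satisfies $f_P(x')>0=f_P(x)$. So one of these functions is larger at $x'$ than at $x$.

For $n=2$, apply the smooth case of Proposition 4.1 on $Q$. Every point of $A$ is strict and is not $\phi$-strict.

For $n>2$, regard the same functions as functions of $(x_1,x_2)$, and add the functions $f_0(x_1,x_2)\pm x_i$, $3\le i\le n$. All of them increase along the field on $]0,1[^n$ formed by the pairs $((z,z'),(v,0))$ with $(z,v)\in R$. Proposition 4.1 now gives the assertion with the set $A\times\,]0,1[^{n-2}$. □

**Remark 6.1.** With $\phi(t)=e^{-1/t}$, the solutions in Theorem 6.1 are not strict of any finite order. For that problem, every optimality condition that implies strictness of some finite order holds only on a set of measure less than $\varepsilon$.

Finitely many convex criteria cannot produce this behavior.

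**Proposition 6.1.** *Let $F(x)=\{(f_1(x),\dots,f_m(x))\}$ and $K=\mathbb R^m_+$, where the $f_i$ are convex on an open convex set $\Omega\subseteq\mathbb R^n$. Then $|\mathrm{St}(F)\setminus\mathrm{Sh}(F)|=0$.*

*Proof.* The set $A:=\mathrm{St}(F)\setminus\mathrm{Sh}(F)$ is Borel. By Alexandrov's theorem [16, Theorem 13.51], the Jacobian matrix $J(x)$ of $(f_1,\dots,f_m)$ exists and is pointwise Lipschitz almost everywhere. Hence, up to a null set, $\Omega$ is a countable union of compact sets on which $J$ is Lipschitz.

By Theorem 3.1, at each $x\in A$ where $J(x)$ exists, there is $v\in\mathbb S$ with $J(x)v\in\mathbb R^m_+$. Such a $v$ can be chosen as a semialgebraic function of the matrix. A semialgebraic function is smooth on each member of a finite partition of its domain into smooth manifolds [4].

Therefore, if $|A|>0$, there are a compact set $A'\subseteq A$ of positive measure and a Lipschitz map $v:A'\to\mathbb S$ with $J(x)v(x)\in\mathbb R^m_+$. By convexity, $x+tv(x)$ is not strict for $t>0$. So $A_t:=\{x+tv(x):x\in A'\}$ is disjoint from $A'$.

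On the other hand, as $t\downarrow0$ we have $|A_t|\to|A'|$, while $A_t$ lies in the $t$-neighborhood of $A'$, whose measure also tends to $|A'|$. This is a contradiction. □

## 7. Conclusions

For $\phi(t)=O(t)$, the plane domains that are sets of $(\preceq_l,\phi)$-strict solutions of convex set optimization problems are exactly the linearly accessible ones. In higher dimensions there are further obstructions. For sharp solutions of regular problems on compact convex sets, these are described exactly by traps. Strictness and $\phi$-strictness can differ on all but an arbitrarily small proportion of the feasible set, even for smooth convex maps with values in $\mathbb R^2$.

We have not characterized the whole set $\mathrm{St}(F)$, nor the sets $\mathrm{St}_\phi(F)$ of nonregular problems beyond the case of plane domains. These questions remain open here.
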